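# A resonance in the perturbed compositional gradient flow: Descent and its failure for Lipschitz outer functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed compositional gradient flow is a fast–slow diffusion that models stochastic compositional gradient descent (SCGD) with inner step size $\varepsilon$ and outer step size $\eta$. For smooth data, its slow motion follows the gradient flow of the objective as $\varepsilon\to0$ and $\eta/\varepsilon\to0$. We ask what survives when the outer function is only Lipschitz, while the inner function and the uniformly elliptic noise remain smooth. If $\eta/\varepsilon^{3/2}$ tends to $0$ or to $\infty$, we prove that the objective is non-increasing along every limit path. If this ratio stays in a compact subinterval of $(0,\infty)$, we construct outer functions and constant noise matrices for which the slow motion climbs a convex objective, although the averaged equation descends it. The slow motion can be driven to any prescribed point, and a projection of it can be made to follow any smooth compactly supported vector field. The exponent $3/2$ is that of the standard SCGD step sizes. With those step sizes, the discrete algorithm in our first example converges almost surely to the prescribed point.

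## 1. Introduction

This paper concerns the *perturbed compositional gradient flow* of Hu and Li [5]. On the time scale of its slow component it reads

$$
\begin{cases}
dY_t=\lambda\,(g(X_t)-Y_t)\,dt+\sqrt{\varepsilon\lambda}\,\Sigma_1(X_t)\,dW^1_t, & Y_0=y_0\in\mathbb R^m,\\
dX_t=-J(X_t)\nabla f(Y_t)\,dt+\sqrt\eta\,\Sigma_2(X_t,Y_t)\,dW^2_t, & X_0=x_0\in\mathbb R^n .
\end{cases}\tag{1.1}
$$

Here $0<\eta\le\varepsilon\le1$ are step sizes, $\lambda=\varepsilon/\eta$, and $W^1,W^2$ are independent Brownian motions. The columns of the $n\times m$ matrix $J$ are the gradients of the components of $g$. The system is meant to minimize $F=f\circ g$. We write $X^{\varepsilon,\eta}$ for $X$ when the parameters matter, and we work under the following assumption.

**(A)** The function $f:\mathbb R^m\to\mathbb R$ is globally Lipschitz. The maps $g,\Sigma_1,\Sigma_2$ are smooth, with bounded derivatives of every positive order. The matrices $A_i=\Sigma_i\Sigma_i^T$ are bounded and uniformly positive definite.

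### 1.1. Averaging and descent.

For frozen $X=x$, the fast motion has generator $\lambda\mathcal L^x$, where

$$\mathcal L^x=(g(x)-y)\cdot\nabla_y+\tfrac\varepsilon2A_1(x):\nabla_y^2 .$$

Its invariant measure is $\mathcal N(g(x),\frac\varepsilon2A_1(x))$. A bar denotes the average against this measure, so the averaged equation is

$$\dot X^\varepsilon=-J(X^\varepsilon)\,\overline{\nabla f}(X^\varepsilon),\qquad X^\varepsilon_0=x_0 .\tag{1.2}$$

For $C^4$ data, [5, Lemma 3.5] gives

$$\mathbf E|X^{\varepsilon,\eta}_t-X^\varepsilon_t|^2\le C\left(\eta^2/\varepsilon^2+\eta\right),\tag{1.3}$$

and $X^\varepsilon$ is within $O(\sqrt\varepsilon)$ of the gradient flow of $F$. Thus the slow motion descends whenever $\varepsilon\to0$ and $\eta/\varepsilon\to0$.

Under (A) the drift in (1.2) is still smooth, and one might expect descent to persist. It turns out to depend on

$$\rho=\frac{\eta}{\varepsilon^{3/2}}=\frac1{\lambda\sqrt\varepsilon}.$$

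This is the distance the slow motion covers in one relaxation time of the fast motion, measured in units of the width of the invariant measure. We show (Proposition 1) that if $\varepsilon\to0$, $\eta/\varepsilon\to0$ and $\rho\to\rho_*\in[0,\infty]$, then limit paths satisfy

$$\frac d{dt}F(x_t)+|\dot x_t|^2\le C\min(\rho_*,1/\rho_*)\quad\text{for a.e. }t.\tag{1.4}$$

No convexity or chain rule is assumed. For small $\rho$ the reason is averaging. For large $\rho$ the averaging estimate is of no use, and the reason is an energy balance.

### 1.2. The resonant step sizes.

The right side of (1.4) vanishes only at $\rho_*=0$ and $\rho_*=\infty$. Both restrictions are needed.

Suppose $\rho$ stays in a compact subinterval of $(0,\infty)$. Given a $1$-Lipschitz objective $F$ on $\mathbb R$ and a point $x^\dagger$, we add to the outer function a Lipschitz term that changes neither $F$ nor, for any $\varepsilon$, the averaged equation. With a sufficiently large constant inner noise, the slow motion then travels to $x^\dagger$ in finite time (Proposition 2). Together with (1.4), this gives the main result (Corollary 1):

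> Along a sequence with $\varepsilon\to0$ and $\eta/\varepsilon\to0$, the objective is non-increasing on all limit paths of all problems satisfying (A) if and only if $\eta/\varepsilon^{3/2}$ has no limit point in $(0,\infty)$.

So increasing the separation of the time scales can destroy descent, and increasing it further restores it. In the resonant regime, no bound tending to zero can replace (1.3) under (A).

The resonant limits can also be very complicated. Any smooth compactly supported vector field occurs as the projected limit dynamics for a convex objective that is a fixed strongly convex quadratic near the trajectories (Proposition 3).

### 1.3. The discrete algorithm and earlier work.

The algorithm modelled by (1.1) is

$$y_{k+1}=(1-\varepsilon_k)y_k+\varepsilon_kg_{w_k}(x_k),\qquad x_{k+1}=x_k-\eta_k\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1}),\tag{1.5}$$

where $g_w$ and $f_v$ are unbiased samples of $g$ and $f$. Wang, Fang and Liu [16] prove its convergence when $\nabla f$ is Lipschitz. Their rates use $(\varepsilon_k,\eta_k)\asymp(k^{-1/2},k^{-3/4})$ in the convex case and $(k^{-2/3},k^{-1})$ in the strongly convex case. Both choices are resonant. For either one, (1.5) converges almost surely to the arbitrary point $x^\dagger$ in the example above, with Gaussian inner samples (Proposition 4).

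Convergence results for nonsmooth subgradient methods [1, 4], including compositional ones [15], rely on a chain rule along curves. The closest counterexamples are those of Daniilidis and Drusvyatskiy [3]. They construct Lipschitz functions with ascending or periodic subgradient curves by selecting from a large Clarke subdifferential. Ríos-Zertuche [13] constructs pathological deterministic subgradient sequences, and Li [8] obtains attraction to non-minimizing points for semialgebraic functions. Our examples involve no selection: the law of (1.1) is unique, its noise is nondegenerate, and only classical gradients are evaluated. For a fixed nondegenerate fast noise, averaging rates are known to be insensitive to regularity in the fast variable [14]. Our results concern the limit in which that noise also vanishes.

The mechanism in the examples is transport by state-dependent diffusion, the ratchet of Büttiker [2] and Landauer [7]. The proofs use perturbed test functions [11], the energy of the heavy ball method [12], Nash's argument [10], and a Feynman–Kac estimate familiar from hydrodynamic limits [6]. A general account of Clarke's subdifferential is in [9].

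**Organization.** Section 2 proves (1.4). Section 3 constructs the examples for the flow, and Section 4 treats the algorithm. Section 5 contains remarks, and the Appendix contains two auxiliary estimates.

**Notational conventions.** The horizon $T$ is fixed. We write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, and $\partial f$ is the Clarke subdifferential. The relation $A\le B+o_P(1)$ means that $(A-B)^+\to0$ in probability. The constants $c,C>0$ may change from line to line and do not depend on $\varepsilon,\eta$. In Section 2 they depend on $f$ only through $\operatorname{Lip}(f)$. The operator $\mathcal G$, defined in Lemma A.1, solves $\mathcal L^x\mathcal G\varphi=\bar\varphi-\varphi$.

## 2. The limit paths of $X^{\varepsilon,\eta}$: Descent away from resonance.

For $f=0$, system (1.1) has smooth coefficients, and $(X_t,Y_t)$ has a density for $t>0$ by Lemma A.2. Girsanov's theorem gives weak existence and uniqueness for every Lipschitz $f$. The density persists, so the null set on which $\nabla f$ is undefined plays no role.

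If $f_j$ are mollifications of $f$, the relative entropy of the law for $f$ with respect to the law for $f_j$ is at most

$$C\eta^{-1}\,\mathbf E\int_0^T|\nabla f-\nabla f_j|^2(Y_t)\,dt .$$

This tends to zero as $j\to\infty$. Choosing $j$ large for each $(\varepsilon,\eta)$, we may therefore assume in Lemmas 2.2 and 2.3 that $f$ is smooth, with bounded derivatives of positive order.

Throughout this section $\varepsilon\to0$, $\lambda\to\infty$ and $\rho\to\rho_*$. The times $0<s<t\le T$ are fixed. Put

$$\Gamma_t=\sqrt{\varepsilon\lambda}\int_0^te^{-\lambda(t-r)}\Sigma_1(X_r)\,dW^1_r,\qquad P_t=\lambda\int_0^te^{-\lambda(t-r)}\,dX_r .$$

**Lemma 2.1.** *We have $\|\Gamma_r\|_{L^2}+\|(|P_r|-C)^+\|_{L^2}\le C\sqrt\varepsilon$, and*

$$\lambda(g(X_r)-Y_r)=J(X_r)^TP_r-\lambda\Gamma_r+R_r,\qquad\sup_{s\le r\le T}\|R_r\|_{L^2}\to0 .\tag{2.1}$$

*Moreover,*

$$\varepsilon^{-1/2}\int_s^t|\Gamma_r|\,dr\le C(t-s)+o_P(1).\tag{2.2}$$

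*Proof.* The first claim follows from Itô's isometry, the boundedness of the drift of $X$, and $\lambda\eta=\varepsilon$.

The process $E=Y-g(X)-\Gamma$ satisfies $dE=-\lambda E\,dt-dg(X)$. Hence (2.1) holds with

$$R_t=-\lambda e^{-\lambda t}E_0+\lambda\int_0^te^{-\lambda(t-r)}\,dg(X_r)-J(X_t)^TP_t .$$

Here $dg(X)=J(X)^TdX+O(\eta)\,dt$. The two stochastic integrals in $R_t$ have $L^2$ norm $O(\sqrt\varepsilon)$. The contributions of the drift of $X$ differ in $L^2$ by at most

$$C\lambda\int_0^te^{-\lambda(t-r)}\|X_t-X_r\|_{L^2}\,dr\le C/\lambda .$$

Thus $\|R_t\|_{L^2}\le C(\lambda e^{-\lambda t}+\lambda^{-1}+\sqrt\varepsilon)$.

Finally, Itô's formula for $|\Gamma|^2$ gives $\varepsilon^{-1}\int_s^t|\Gamma_r|^2dr=\frac12\int_s^t\operatorname{tr}A_1(X_r)\,dr+o_P(1)$, which implies (2.2). ∎

In particular $Y_r-g(X_r)\to0$ in $L^2$, uniformly for $s\le r\le T$. The next two lemmas estimate

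$$\mathcal D_{s,t}=F(X_t)-F(X_s)+\frac{|X_t-X_s|^2}{t-s}.$$

**Lemma 2.2.** *If $\rho_*\le1$, then $\mathcal D_{s,t}\le C\rho_*(t-s)+o_P(1)$.*

*Proof.* Let $\zeta_r=(Y_r-g(X_r))/\sqrt\varepsilon$. By Lemma 2.1, $\zeta_r$ is bounded in $L^2$ on $[s,T]$, and $\int_s^t\langle\zeta_r\rangle\,dr\le C(t-s)+o_P(1)$.

Let $\kappa:\mathbb R^n\to\mathbb R^m$ satisfy $|\nabla^j\kappa|\le C\varepsilon^{-j/2}$ for $j=0,1,2$. Apply Itô's formula to $\lambda^{-1}\kappa(X)\cdot(\mathcal G\nabla f)(X,Y)$. Lemma A.1 bounds the resulting terms as follows:

- The drift of $X$ contributes at most $C\rho\int_s^t\langle\zeta_r\rangle\,dr$.
- The boundary terms are $O(\lambda^{-1})$ in $L^2$, and the second-order term in $x$ is $O(\lambda^{-2})$.
- The martingales driven by $W^1$ and $W^2$ are $O(\lambda^{-1/2})$ and $O(\lambda^{-3/2})$ in $L^2$.

Therefore

$$\left|\int_s^t\kappa(X_r)\cdot\big(\nabla f(Y_r)-\overline{\nabla f}(X_r)\big)\,dr\right|\le C\rho_*(t-s)+o_P(1).\tag{2.3}$$

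Put $b=J\,\overline{\nabla f}$, and write $\bar f(x)=\mathbf Ef(g(x)+\sqrt{\varepsilon/2}\,\Sigma_1(x)G)$ with $G$ standard normal. Then

$$\bar f=F+O(\sqrt\varepsilon),\qquad\nabla\bar f=b+O(\sqrt\varepsilon),\qquad\nabla^2\bar f=O(\varepsilon^{-1/2}).$$

For the last bound, differentiate the Gaussian density twice after subtracting from $f$ its value at the mean.

Itô's formula for $\bar f(X)$, together with (2.3) for $\kappa=J^Tb$, gives

$$F(X_t)-F(X_s)\le-\int_s^t|b(X_r)|^2dr+C\rho_*(t-s)+o_P(1).$$

Taking for $\kappa$ the rows of $J$ gives

$$\left|X_t-X_s+\int_s^tb(X_r)\,dr\right|\le C\rho_*(t-s)+o_P(1).\tag{2.4}$$

Since $b$ is bounded, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.3.** *If $\rho_*>1$, then $\mathcal D_{s,t}\le C(t-s)/\rho_*+o_P(1)$.*

*Proof.* Consider the energy $\mathcal E=f(Y)+|P|^2/(2\lambda)$, and recall that $dP=-\lambda P\,dt+\lambda\,dX$. In Itô's formula the terms $\pm P\cdot J\nabla f$ cancel by (2.1). The martingale terms have $L^2$ norms $O(\sqrt\eta)$ and $O(\sqrt{\varepsilon\lambda})$, and $\varepsilon\lambda=\sqrt\varepsilon/\rho\to0$. We obtain

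$$\mathcal E_t-\mathcal E_s=-\int_s^t|P_r|^2dr-\lambda\int_s^t\nabla f(Y_r)\cdot\Gamma_r\,dr+I+o_P(1),$$

where

$$I=\frac{\varepsilon\lambda}2\int_s^tA_1(X_r):\nabla^2f(Y_r)\,dr .$$

By (2.2), the second integral contributes at most $C(t-s)/\rho_*+o_P(1)$.

There is no pointwise bound on $\nabla^2f$, so we control $I$ by Lemma A.2. That lemma and Markov's inequality give, for every ball $\mathcal K$ and every $\delta>0$,

$$\mathbf P\Big(I>C\sqrt\varepsilon\,\big[\lambda(t-s)+\log(\lambda/\eta)\big]+\delta,\ (X_t,Y_t)\in\mathcal K\Big)\le C|\mathcal K|^{1/2}e^{-\delta/\sqrt\varepsilon}.$$

The variables $(X_t,Y_t)$ are tight. Also $\sqrt\varepsilon\,\lambda=1/\rho$, and eventually $\lambda/\eta\le\varepsilon^{-2}$. Hence $I\le C(t-s)/\rho_*+o_P(1)$.

It remains to note that $\mathcal E_r-F(X_r)\to0$ in probability for $r=s,t$, and that

$$\int_s^tP_r\,dr=X_t-X_s-(P_t-P_s)/\lambda .$$

The Cauchy–Schwarz inequality again gives the claim. ∎

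**Proposition 1.** *Assume (A). Let $\varepsilon\to0$, $\eta/\varepsilon\to0$ and $\rho\to\rho_*\in[0,\infty]$. The laws of $X^{\varepsilon,\eta}$ are tight in $C([0,T];\mathbb R^n)$. Every limit law is carried by Lipschitz paths that satisfy, for a.e. $t$,*

$$\dot x_t\in-J(x_t)\,\partial f(g(x_t)),\qquad\frac d{dt}F(x_t)+|\dot x_t|^2\le C\min(\rho_*,1/\rho_*).$$

*The constant $C$ depends only on $\operatorname{Lip}(f)$, $g$, $\Sigma_1$ and $\Sigma_2$.*

*Proof.* The process $X$ is the sum of a uniformly Lipschitz process and a martingale that tends to zero. This gives tightness and the Lipschitz property of limit paths.

The bounds of Lemmas 2.2 and 2.3 pass to the limit, almost surely for all rational $s<t$, and then for all $s<t$ by continuity. Dividing by $t-s$ and letting $t\downarrow s$ gives the inequality.

For a vector $e$, the function $U_e(x,y)=\max_{p\in\partial f(y)}(-e\cdot J(x)p)$ is bounded and upper semicontinuous, and

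$$e\cdot(X_t-X_s)\le\int_s^tU_e(X_r,Y_r)\,dr+o_P(1).$$

Approximate $U_e$ from above by bounded Lipschitz functions and use $Y-g(X)\to0$. This yields $e\cdot\dot x_t\le U_e(x_t,g(x_t))$ for a.e. $t$. A countable dense set of vectors $e$ gives the inclusion, since its right side is convex and compact. ∎

## 3. Resonant step sizes: Construction of a ratchet.

Fix $0<\rho_-\le\rho_+<\infty$ and a nonzero real function $\chi\in C_c^\infty((1,2))$. A small number $\tau$ and then a large number $N$ will be chosen below. Let

$$\omega_1(z)=e^{iz}+\tau e^{-iz},\qquad\omega_2(z)=e^{iz}+i\tau e^{-iz}.$$

For $k=1,2$, let $a_k(z,u)=\chi(u)\operatorname{Im}[e^{ikNu}\omega_k(z)]$ when $u\ge0$, and extend $a_k$ as an odd function of $u$. Define

$$h(z,u)=\frac1N\sum_{j\in\mathbb Z}2^j\,(\partial_za_1+\partial_za_2)(2^{-j}z,2^{-j}u).\tag{3.1}$$

At most one summand is nonzero at any point. Thus $h$ is Lipschitz, odd in $u$, and smooth for $u\ne0$, and $|h|\le C|u|$.

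Write $a_{k,\ell}(z,u)=a_k(z/\ell,u/\ell)$. Since $\partial_z^2a_k=-a_k$, the force seen at length scale $r>0$ is

$$\beta_r(z,u):=-(\partial_1h)(rz,ru)=\frac1N\sum_{\ell\in2^{\mathbb Z}/r}\ \sum_{k=1}^2a_{k,\ell}(z,u).$$

In units of this scale the relevant generator will be

$$\mathcal L=\mathcal L_0+\rho\beta_r(z,u)\,\partial_\xi,\qquad\mathcal L_0=\partial_z^2+(\xi-z)\partial_z+\partial_u^2-u\partial_u .$$

Here $\mathcal L_0$ is $\mathcal L^\xi$ for $\varepsilon=1$, $g(\xi)=(\xi,0)$ and $\Sigma_1=\sqrt2\,I$. In the next lemma, bars and $\mathcal G$ refer to $\mathcal L_0$, and $\zeta=(z-\xi,u)$. The force has mean zero, but the lemma shows that it moves $\xi$ to the right.

**Lemma 3.1.** *One can choose $\tau,N$ and $c,C>0$ with the following property. For every $r>0$ and $\rho\in[\rho_-,\rho_+]$ there is a smooth function $\Psi_r(\xi,z,u)$ such that*

$$\mathcal L\Psi_r\ge c\langle\zeta\rangle^{12}\quad(u\neq0),\qquad|\nabla^j(\Psi_r-\xi)|\le C\langle\zeta\rangle^{12}\quad(0\le j\le3).$$

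*Proof.* Until the last sentence of the proof, constants are independent of $N$, $r$ and $\rho$. We write $\tilde O(N^{-j})$ for a quantity bounded by $CN^{-j}\langle\zeta\rangle^{12}$. All sums run over $k=1,2$ and over

$$\ell\in\Lambda=\{\ell\in2^{\mathbb Z}/r:\ N^{-7}\le\ell\le\log N\}.$$

Set

$$a=\sum a_{k,\ell},\qquad\alpha_0=\sum(\ell/k)^2a_{k,\ell},\qquad\alpha_1=\sum(\ell/k)^4\,\partial_za_{k,\ell}.$$

The omitted scales satisfy $|N\beta_r-a|\le\kappa(u)$, where $\kappa$ is smooth with bounded derivatives, $0\le\kappa\le C$, and $\kappa=0$ for $4N^{-7}\le|u|\le\frac12\log N$. In particular $\bar\kappa=O(N^{-7})$.

*Step 1: the first corrector.* Put $\vartheta=kN/\ell$ and $Q=\chi(u/\ell)\,\omega_k(z/\ell)$. Direct differentiation gives, for any smooth function $\phi$,

$$\mathcal L_0(e^{i\vartheta u}\phi)=-\vartheta^2e^{i\vartheta u}(1-\mathcal R)\phi,\qquad\mathcal R=i\vartheta^{-1}(2\partial_u-u)+\vartheta^{-2}\mathcal L_0 .$$

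Define

$$\alpha=\sum\operatorname{Im}\left[e^{i\vartheta u}\,\vartheta^{-2}(1+\mathcal R+\dots+\mathcal R^5)Q\right]\qquad(u\ge0),$$

and extend $\alpha$ as an odd function of $u$.

On the support of $Q$ we have $\ell\le|u|$. Writing $\mathcal R$ in terms of $\ell\partial_z$ and $\ell\partial_u$ therefore shows that $|\mathcal R^jQ|\le CN^{-j}\langle\zeta\rangle^{2j}$. Since $[\partial_\xi,\mathcal R]=\vartheta^{-2}\partial_z$, we also have $\partial_\xi\mathcal RQ=\vartheta^{-2}\partial_zQ$ and $|\partial_\xi\mathcal R^jQ|\le CN^{-j-1}\langle\zeta\rangle^{2j}$. Consequently

$$\mathcal L_0\alpha=-a+\tilde O(N^{-6}),\qquad\alpha=N^{-2}\alpha_0+\tilde O(N^{-3}),\qquad\partial_\xi\alpha=N^{-4}\alpha_1+\tilde O(N^{-5}).\tag{3.2}$$

*Step 2: the effective coefficients.* Let $\nu_\ell=\mathbf E\chi(G/\ell)^2$ with $G$ standard normal, so that $\nu_\ell\le C\ell e^{-\ell^2/2}$.

Different scales have disjoint supports. Within one scale, every oscillating term in $a\alpha_0$ or $a\alpha_1$ carries a factor $e^{ijN|u|/\ell}$ with $1\le|j|\le4$. One integration by parts gives

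$$\left|\mathbf E\big[\chi(G/\ell)^2e^{ijNG/\ell}\big]\right|\le CN^{-1}\ell(1+\ell^2)e^{-\ell^2/2}.$$

Summed over $\ell$ with the weights $\ell^2$ or $\ell^3$, these terms contribute $O(1/N)$.

The non-oscillating part of $a_{k,\ell}^2$ is $\frac12\chi(|u|/\ell)^2|\omega_k(z/\ell)|^2$. That of $a_{k,\ell}\,\partial_za_{k,\ell}$ is half its $z$-derivative. Moreover

$$|\omega_1|^2=1+\tau^2+2\tau\cos2z,\qquad|\omega_2|^2=1+\tau^2+2\tau\sin2z .$$

Averaging over $z\sim\mathcal N(\xi,1)$ and $u\sim\mathcal N(0,1)$ gives

$$\overline{a\alpha_0}=D+O(1/N),\qquad\overline{a\alpha_1}=B+O(1/N).\tag{3.3}$$

Here $D=D_0+2\tau D_1$ and $B=2\tau B_1$, with

$$
\begin{aligned}
D_0&=\tfrac54(1+\tau^2)\sum_\ell\ell^2\nu_\ell,\\
D_1(\xi)&=\sum_\ell\ell^2\nu_\ell e^{-2/\ell^2}\left(\cos\tfrac{2\xi}\ell+\tfrac14\sin\tfrac{2\xi}\ell\right),\\
B_1(\xi)&=\sum_\ell\ell^3\nu_\ell e^{-2/\ell^2}\left(-\sin\tfrac{2\xi}\ell+\tfrac1{16}\cos\tfrac{2\xi}\ell\right).
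\end{aligned}
$$

The functions $D_1,B_1$ and their first derivatives are uniformly bounded, and they have period $\pi\max\Lambda$. For large $N$ the set $\Lambda$ meets $[1,2)$, so $c\le D_0\le C$.

Let $\mathcal M$ denote the mean over a period. By orthogonality,

$$\mathcal M[B_1]=0,\qquad\mathcal M[B_1D_1]=-\frac3{32}\sum_\ell\ell^5\nu_\ell^2e^{-4/\ell^2}\le-c .$$

It follows that

$$\mathcal M[B/D]=-4\tau^2\,\mathcal M[B_1D_1]/D_0^2+O(\tau^3).$$

Fix $\tau$ so small that $D\ge D_0/2$ and $\mathcal M[B/D]\ge c\tau^2$. This choice does not depend on $N$ or $r$. The number $c_*=\mathcal M[B/D]/\mathcal M[1/D]$ is then bounded above and bounded away from zero.

The function $(c_*-B)/D$ has mean zero. Hence there is a periodic function $S$ of mean zero with

$$DS''+B=c_*,\qquad|S''|+|S'''|\le C,\qquad|S'|\le C\log N .\tag{3.4}$$

*Step 3: assembling the function.* Put $p=1+N^{-2}S'$ and

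$$\Psi^{(1)}=\xi+N^{-2}S+\rho N^{-1}p\,\alpha .$$

By (3.2),

$$
\begin{aligned}
\mathcal L_0\Psi^{(1)}&=-\rho N^{-1}pa+\tilde O(N^{-7}),\\
\partial_\xi\Psi^{(1)}&=p+\rho N^{-5}(S''\alpha_0+\alpha_1)+\tilde O(N^{-6}).
\end{aligned}
$$

Wherever $N\beta_r\ne a$, the corrector $\alpha$ vanishes, so $\partial_\xi\Psi^{(1)}=p\in[0,2]$ there. Hence

$$\mathcal L\Psi^{(1)}\ge\rho^2N^{-6}(S''a\alpha_0+a\alpha_1)-2\rho N^{-1}\kappa-CN^{-7}\langle\zeta\rangle^{12}.$$

To replace the first two terms by their averages, set

$$\Psi^{(2)}=\rho^2N^{-6}\big(S''\,\mathcal G(a\alpha_0)+\mathcal G(a\alpha_1)\big)-2\rho N^{-1}\mathcal G\kappa .$$

We have $|a\alpha_0|+|a\alpha_1|\le C\log^3N$, and $\mathcal G\kappa$ depends only on $u$. Lemma A.1 thus gives $|\partial_\xi\Psi^{(2)}|\le CN^{-6}(\log N)^3\langle\zeta\rangle$. Using $|\beta_r|\le C/N$, (3.3) and (3.4), we obtain

$$\mathcal L(\Psi^{(1)}+\Psi^{(2)})\ge\rho^2c_*N^{-6}-CN^{-7}(\log N)^3\langle\zeta\rangle^{12}.$$

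Finally, $\mathcal L\langle\zeta\rangle^{12}\le C-\langle\zeta\rangle^{12}$. For $N$ large, the function

$$\Psi_r=\Psi^{(1)}+\Psi^{(2)}-N^{-13/2}\langle\zeta\rangle^{12}$$

therefore satisfies $\mathcal L\Psi_r\ge\frac12N^{-13/2}\langle\zeta\rangle^{12}$. Once $N$ is fixed, the scales in $\Lambda$ are bounded in number and lie in a fixed compact interval, so the derivative bounds follow from the formulas above and Lemma A.1, uniformly in $r$ and $\rho$. ∎

From now on $h$ is fixed as in Lemma 3.1. In the rest of this section, $\varepsilon\to0$ with $\rho\in[\rho_-,\rho_+]$.

**Lemma 3.2.** *There is $C_0$ such that the following holds whenever $L>0$ and $\sigma\ge C_0L$. Let scalar processes satisfy $Z_0=X_0$, $U_0=0$ and*

$$
\begin{aligned}
dX&=K_t\,dt+\sqrt\eta\,dW,\\
dZ&=\lambda(X-Z)\,dt+\sigma\sqrt{2\varepsilon\lambda}\,dW',\\
dU&=-\lambda U\,dt+\sigma\sqrt{2\varepsilon\lambda}\,dW'',
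\end{aligned}
$$

*with independent Brownian motions and an adapted drift $K$ bounded uniformly in $\varepsilon,\eta$. Then $\sup_{t\le T}(|Z_t-X_t|+|U_t|)\to0$ in probability. Moreover, there are random variables $\delta_\varepsilon\to0$ in probability such that*

$$X_t-X_s\ge L(t-s)-\delta_\varepsilon$$

*simultaneously for all intervals $[s,t]\subset[0,T]$ on which $|K+\sigma\partial_1h(Z,U)|\le L$ a.e.*

*Proof.* Let $r=\sigma\sqrt\varepsilon$ and $\zeta=(Z-X,U)/r$. Note that $r\lambda=\sigma/\rho$.

By variation of constants, $\zeta$ is the sum of a bounded process and an Ornstein–Uhlenbeck process of rate $\lambda$ and bounded variance. Splitting $[0,T]$ into intervals of length $1/\lambda$ gives, for every $q\ge1$,

$$\sup_{t\le T}\mathbf E\langle\zeta_t\rangle^q\le C_q,\qquad\mathbf E\sup_{t\le T}\langle\zeta_t\rangle^q\le C_q\lambda .$$

Taking $q=24$ shows that $r\sup_{t\le T}\langle\zeta_t\rangle^{12}\to0$ in probability. This proves the first claim. It also shows that $r\Psi_r(X/r,Z/r,U/r)-X\to0$ uniformly in probability.

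The martingale part of $r\Psi_r(X/r,Z/r,U/r)$ has expected quadratic variation $O(\eta+\varepsilon\lambda)$, which tends to zero. Its drift is

$$\frac\sigma\rho\,\mathcal L\Psi_r+\big(K+\sigma\partial_1h(Z,U)\big)\,\partial_\xi\Psi_r+\frac\eta{2r}\,\partial_\xi^2\Psi_r .$$

On the intervals in question this is at least $(c\sigma/\rho_+-CL-C\eta/r)\langle\zeta\rangle^{12}$. It exceeds $L$ for small $\varepsilon$ if $C_0$ is large. Doob's inequality completes the proof. ∎

To steer toward a level $p$, we use $h$ on the left of $p$ and its mirror image on the right. Let $\theta(t)=\min(1,t^+)$ and $\varpi(u)=|u|+|u|^{1/2}$. Define $H(z,0,p)=0$ and, for $u\ne0$,

$$H(z,u,p)=h(z,u)\,\theta\!\left(\frac{p-z}{\varpi(u)}\right)+h(-z,u)\,\theta\!\left(\frac{z-p}{\varpi(u)}\right).$$

Since $|h|\le C|u|$ and $|u\varpi'(u)|\le\varpi(u)$, the function $H$ is Lipschitz, and

$$|\partial_pH|\le C|u|^{1/2}.\tag{3.5}$$

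It is odd in $u$. It equals $h(z,u)$ for $z<p-\varpi(u)$, and $h(-z,u)$ for $z>p+\varpi(u)$.

**Proposition 2.** *Let $0<\rho_-\le\rho_+<\infty$, and let $\sigma$ be sufficiently large in terms of $\rho_\pm$. For any $1$-Lipschitz $F:\mathbb R\to\mathbb R$ and any $x^\dagger\in\mathbb R$, consider (1.1) with $y_0=g(x_0)$ and*

$$g(x)=(x,0),\qquad f(y)=F(y_1)+\sigma H(y_1,y_2,x^\dagger),\qquad\Sigma_1=\sigma\sqrt2\,I,\qquad\Sigma_2=1 .\tag{3.6}$$

*Then (A) holds and $f\circ g=F$. For every $\varepsilon$, the averaged equation is the same as for the outer function $F(y_1)$. Nevertheless, as $\varepsilon\to0$ with $\rho\in[\rho_-,\rho_+]$,*

$$\sup_{t\le T}\Big(|X^{\varepsilon,\eta}_t-x^\dagger|-(|x_0-x^\dagger|-t)^+\Big)\le o_P(1).$$

*Proof.* The function $H$ vanishes at $u=0$ and is odd in $u$. This gives the statements about the objective and the averaged equation.

Write $Y=(Z,U)$ and fix $\delta>0$. With probability tending to one, $|Z-X|+\varpi(U)<\delta$ on $[0,T]$. On this event, the drift of $X$ equals $-F'(Z)-\sigma\partial_1h(Z,U)$ whenever $X\le x^\dagger-\delta$. Lemma 3.2 with $L=1$ applies on every interval where this inequality holds. The same lemma applies to $(-X,-Z,U)$ on every interval where $X\ge x^\dagger+\delta$.

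Given $t$, go back to the last time at which $|X-x^\dagger|\le\delta$, or to time $0$ if there is none. This gives

$$|X_t-x^\dagger|\le\max(\delta,\ |x_0-x^\dagger|-t)+o_P(1),$$

uniformly in $t$. Since $\delta$ is arbitrary, the proof is complete. ∎

For example, let $F(x)=x^2/2$ for $|x|\le1$ and $F(x)=|x|-\frac12$ otherwise. Take $x_0=0$ and $x^\dagger=\frac12$. By symmetry, $X^\varepsilon\equiv0$ for every $\varepsilon$, so the averaged motion rests at the minimizer. Yet at resonance,

$$\mathbf E|X^{\varepsilon,\eta}_t-X^\varepsilon_t|^2\to\tfrac14\qquad(t\ge\tfrac12),\tag{3.7}$$

while the right side of (1.3) tends to zero. If instead $\varepsilon\to0$ and $\eta/\varepsilon\to0$ with $\rho\to0$ or $\rho\to\infty$, Proposition 1 shows that the same system stays at the minimizer in the limit.

**Corollary 1.** *Let $\varepsilon_k\to0$ and $\eta_k/\varepsilon_k\to0$. The following are equivalent.*

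1. *For every problem satisfying (A) and every initial point, $F$ is almost surely non-increasing under every limit law of $X^{\varepsilon_k,\eta_k}$.*
2. *The sequence $\eta_k/\varepsilon_k^{3/2}$ has no limit point in $(0,\infty)$.*

*Proof.* Under (2), every subsequence has a further subsequence along which $\rho$ tends to $0$ or to $\infty$, and Proposition 1 applies. If (2) fails, use the preceding example along a subsequence on which $\rho$ converges in $(0,\infty)$. Its limit paths start at $0$ and satisfy $x_t\ge\min(t,\frac12)$. ∎

Letting the target depend on other coordinates produces arbitrary dynamics. On $\mathbb R^d\times\mathbb R^d$, consider the strongly convex quadratic

$$F_0(x',x'')=|x'|^2-x'\cdot x''+|x''|^2 .$$

**Proposition 3.** *Let $0<\rho_-\le\rho_+<\infty$. Let $V$ be a smooth vector field on $\mathbb R^d$ supported in a closed ball $\mathcal B$, and put $\Phi(x')=2x'+V(x')$. There is a problem satisfying (A), with $n=2d$, $m=3d$, linear $g$ and constant noise matrices, that has the following properties.*

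1. *The objective $F$ is smooth and convex, and equals $F_0$ on a ball containing the graph of $\Phi$ over $\mathcal B$.*
2. *The averaged motion converges to the gradient flow of $F$ as $\varepsilon\to0$.*
3. *Let $x_0'\in\mathcal B$, $x_0=(x_0',\Phi(x_0'))$ and $y_0=g(x_0)$. As $\varepsilon\to0$ with $\rho\in[\rho_-,\rho_+]$, the process $X^{\varepsilon,\eta}$ converges uniformly in probability to $(\phi_t,\Phi(\phi_t))$, where $\dot\phi=V(\phi)$ and $\phi_0=x_0'$.*

*Proof.* Take $F=\psi(\sqrt{F_0})$, where $\psi$ is smooth and convex, equals $t^2$ on a long interval $[0,M]$, and is eventually affine. Then (1) holds, and $F$ has bounded derivatives of positive order.

Put $L=\operatorname{Lip}(F)\max(1,\operatorname{Lip}\Phi)$ and $\sigma=C_0L$. Take $g(x)=(x,0)$, $\Sigma_1=\sigma\sqrt2\,I$, $\Sigma_2=I$ and

$$f(y',y'',u)=F(y',y'')+\sigma\sum_{i=1}^dH(y_i'',u_i,\Phi_i(y')).$$

By oddness in each $u_i$, the averaged drift is a Gaussian mollification of $-\nabla F$. This gives (2).

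The first part of Lemma 3.2, applied to each coordinate, shows that $Y-g(X)\to0$ uniformly in probability. By (3.5), therefore,

$$X'_t=x_0'-\int_0^t\nabla_{x'}F(X'_s,X''_s)\,ds+o_P(1)\tag{3.8}$$

uniformly in $t$. In particular $|\Phi_i(X'_t)-\Phi_i(X'_s)|\le L(t-s)+o_P(1)$, uniformly in $s<t$.

Fix $\delta>0$. With probability tending to one, Lemma 3.2 applies to $(X_i'',Y_i'',U_i)$ on every interval where $X_i''\le\Phi_i(X')-\delta$. On such an interval, $X_i''-\Phi_i(X')$ can decrease by at most $o_P(1)$. The mirror statement holds where $X_i''\ge\Phi_i(X')+\delta$. Hence $X''-\Phi(X')\to0$ uniformly in probability.

The field $-\nabla_{x'}F(\cdot,\Phi(\cdot))$ is Lipschitz. On $\mathcal B$ it equals $-2x'+\Phi(x')=V(x')$, and $\mathcal B$ is invariant under the flow of $V$. Now (3) follows from (3.8) and Gronwall's inequality. ∎

## 4. The SCGD algorithm: Convergence to a prescribed point.

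We use the functions $f,g$ of (3.6), sampled as

$$g_w(x)=g(x)+\sigma\sqrt2\,w,\qquad f_v(y)=f(y)+vy_1 .$$

The $w_k$ are standard normal vectors in $\mathbb R^2$, the $v_k$ are uniform signs, and all are independent. Each $y_{k+1}$ has a density, so (1.5) almost surely evaluates only classical gradients.

**Proposition 4.** *Let $\rho>0$, $0<\gamma\le2/3$, $\varepsilon_k=k^{-\gamma}$ and $\eta_k=\rho\,\varepsilon_k^{3/2}$. Construct $h$ with $\rho_-=\rho_+=\rho$, and let $\sigma$ be sufficiently large. For every $1$-Lipschitz $F$, every $x^\dagger$ and every initial point, the iterates (1.5) satisfy $x_k\to x^\dagger$ almost surely.*

*Proof.* We follow the state $\Xi_k=(x_k,y_{k+1})$ in its natural filtration $\mathcal F_k$. For a small $\mu>0$, let $r_k$ be the integer power of $1+\mu$ for which

$$\theta_k:=\sigma\sqrt{\varepsilon_k}/r_k\in\big((1+\mu)^{-1},1\big].$$

Put $E_k=y_{k+1}-g(x_k)$ and $\zeta_k=E_k/r_k$.

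*Step 1: moments.* We have

$$E_{k+1}=(1-\varepsilon_{k+1})\big(E_k-(x_{k+1}-x_k,0)\big)+\varepsilon_{k+1}\sigma\sqrt2\,w_{k+1}.$$

Here $|x_{k+1}-x_k|\le C\varepsilon_k^{3/2}$ and $\varepsilon_k/\varepsilon_{k+1}=1+o(\varepsilon_k)$. Solving the recursion writes $E_k$ as a term bounded by $C\sqrt{\varepsilon_k}$ plus a centered Gaussian vector of variance $O(\varepsilon_k)$. Thus all moments of $\zeta_k$ are bounded. By the Borel–Cantelli lemma, $\langle\zeta_k\rangle=k^{o(1)}$ almost surely, and in particular $E_k\to0$.

*Step 2: the drift.* The increment $\Delta=(\Xi_{k+1}-\Xi_k)/r_k$ has components

$$
\begin{aligned}
\Delta_\xi&=-\varepsilon_k\rho\theta_k\,\big(\partial_1f(y_{k+1})+v_k\big)/\sigma,\\
\Delta_{(z,u)}&=\varepsilon_{k+1}\big(-\zeta_k+(\Delta_\xi,0)\big)+\theta_k\sqrt{2\varepsilon_k}\,\big(1+O(1/k)\big)\,w_{k+1}.
\end{aligned}
$$

Fix $\delta\in(0,\frac14)$. For large $k$, the inequality $x_k\le x^\dagger-\delta$ implies $\partial_1f=F'+\sigma\partial_1h$ at $y_{k+1}$. At such indices, Taylor's formula with a third-order remainder and Lemma 3.1 give

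$$
\begin{aligned}
&\mathbf E\big[\Psi_{r_k}(\Xi_{k+1}/r_k)-\Psi_{r_k}(\Xi_k/r_k)\,\big|\,\mathcal F_k\big]\\
&\qquad\ge\varepsilon_k\Big[\big(c-C\mu-C/\sigma\big)\langle\zeta_k\rangle^{12}-C_\sigma\big(\sqrt{\varepsilon_k}+1/k\big)\langle\zeta_k\rangle^{27}\Big].
\end{aligned}
$$

The constants $c,C$ do not depend on $\sigma$ or $\mu$. Choose $\mu$ small and $\sigma$ large. By Step 1, the right side is then eventually at least $c\varepsilon_k/2$. After multiplication by $r_k$ it is at least $c\sigma\eta_k/(2\rho)$, which we may assume exceeds $\eta_k$.

*Step 3: the errors.* Let $\hat x_k=r_k\Psi_{r_k}(\Xi_k/r_k)$, so that $\hat x_k-x_k\to0$ almost surely. The increment $\hat x_{k+1}-\hat x_k$ consists of the conditional drift just estimated, a martingale difference, and a term due to the change from $r_k$ to $r_{k+1}$.

The last term is $O(r_k\langle\zeta_{k+1}\rangle^{12})$ and occurs only when $r_k$ changes. The values of $r_k$ form a geometric sequence, so these terms are almost surely absolutely summable.

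The martingale differences have $L^q$ norms $O(\varepsilon_k)$ for every $q$. Consider the indices $l>k$ with $\sum_{k\le i<l}\eta_i\le1$. For these,

$$\sum_{k\le i<l}\varepsilon_i^2\le\sqrt{\varepsilon_k}/\rho .$$

By Burkholder's inequality, the maximal martingale increment over this window has $L^q$ norm $O(\varepsilon_k^{1/4})$. Taking $q>4/\gamma$ and using the Borel–Cantelli lemma, these maxima tend to zero almost surely.

*Step 4: conclusion.* Almost surely, for all large $k$,

$$x_l-x_k\ge\sum_{k\le i<l}\eta_i-\delta$$

whenever the sum is at most $1$ and $x_i\le x^\dagger-\delta$ for $k\le i<l$. Split a longer stretch into pieces whose sums lie in $[\frac12,1]$, and one remainder. Since $\delta<\frac14$, this gives

$$x_l-x_k\ge\frac12\sum_{k\le i<l}\eta_i-\delta$$

with no restriction on the length. The mirror estimate holds to the right of $x^\dagger+\delta$.

Since $\sum\eta_k=\infty$ and $x_{k+1}-x_k\to0$, the iterates visit $(x^\dagger-\delta,x^\dagger+\delta)$ infinitely often, and $\limsup|x_k-x^\dagger|\le2\delta$. Let $\delta\to0$. ∎

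## 5. Remarks and generalizations.

(a) Proposition 1 locates the regularity needed for failure. If $f$ is also $C^1$, its inclusion is the gradient equation for $F$, whatever the value of $\rho_*$. If $f$ obeys the chain rule along Lipschitz curves, as convex and semialgebraic functions do [1, 4], the inclusion gives $\frac d{dt}F(x_t)=-|\dot x_t|^2$. The outer functions in our examples are therefore necessarily non-convex and nonsmooth, even when the objective $F$ is convex and smooth.

(b) In Proposition 3, the limit need not approach stationarity even in the weak sense $0\in J(x)\,\partial f(g(x))$. By (3.5), every element of this set has $x'$-component $\nabla_{x'}F(x)$, which equals $-V(\phi_t)$ along the limit path. On a nonconstant periodic orbit of $V$ this stays away from zero.

(c) Away from resonance, Proposition 1 asserts descent and the inclusion. It does not assert uniqueness of the limit path. We have not determined whether the order $\min(\rho_*,1/\rho_*)$ in (1.4) is optimal near the endpoints. The descent result is proved for the diffusion only, whereas the counterexample covers the discrete algorithm as well.

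## Appendix A. Two auxiliary lemmas.

Let $T_\theta$ be the semigroup of $\mathcal L^x$, and put $\zeta=(y-g(x))/\sqrt\varepsilon$.

**Lemma A.1.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be smooth, with $\varphi$ and all its derivatives bounded. Then*

$$\mathcal G\varphi(x,y)=\int_0^\infty\big(T_\theta\varphi(x,y)-\bar\varphi(x)\big)\,d\theta$$

*is smooth and solves $\mathcal L^x\mathcal G\varphi=\bar\varphi-\varphi$. For $j=0,1,2$, with $C$ independent of $\varphi$ and $\varepsilon$,*

$$|\nabla_x^j\bar\varphi|\le C\|\varphi\|_\infty\varepsilon^{-j/2},\qquad|\nabla_x^j\mathcal G\varphi|\le C\|\varphi\|_\infty\varepsilon^{-j/2}\langle\zeta\rangle,\qquad|\nabla_y\mathcal G\varphi|\le C\|\varphi\|_\infty\varepsilon^{-1/2}.$$

*For fixed $\varepsilon$, each derivative of $\mathcal G\varphi$ is $O(\langle\zeta\rangle)$, with a constant depending on bounds for finitely many derivatives of $\varphi$.*

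*Proof.* With $a=e^{-\theta}$, the value $T_\theta\varphi$ is the integral of $\varphi$ against the Gaussian law with mean $g+a(y-g)$ and covariance $\frac\varepsilon2(1-a^2)A_1(x)$. At $a=0$ it equals $\bar\varphi$.

Differentiate the Gaussian density. Each derivative produces polynomials in the standardized variable. Their coefficients are derivatives of the mean divided by $\sqrt{\varepsilon(1-a^2)}$, or relative derivatives of the covariance. Thus:

- an $x$-derivative costs at most $C\varepsilon^{-1/2}$, uniformly in $a$;
- a $y$-derivative costs at most $Ca/\sqrt{\varepsilon(1-a^2)}$;
- for $a\le1/e$, one $a$-derivative costs at most $C\langle\zeta\rangle$.

It follows that

$$|\nabla_x^j(T_\theta\varphi-\bar\varphi)|\le C\|\varphi\|_\infty\varepsilon^{-j/2}\langle\zeta\rangle e^{-\theta}.$$

Integration in $\theta$ gives the displayed bounds. For the last assertion, let the derivatives fall on $\varphi$ instead. The equation follows by integrating $\partial_\theta T_\theta\varphi=\mathcal L^xT_\theta\varphi$. ∎

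**Lemma A.2.** *Assume (A), and let $f$ be smooth with bounded derivatives of positive order. Put $d=n+m$. For $s>0$, the vector $(X_s,Y_s)$ has a density $p_s$ with*

$$\|p_s\|_2^2\le C\big((\lambda+1/s)/\eta\big)^{d/2}.$$

*For $t>s\ge1/\lambda$, every ball $\mathcal K$, and $I$ as in Lemma 2.3,*

$$\mathbf E\big[e^{I/\sqrt\varepsilon};\,(X_t,Y_t)\in\mathcal K\big]\le C|\mathcal K|^{1/2}(\lambda/\eta)^{d/4}e^{C\lambda(t-s)} .$$

*The constants depend on $f$ only through $\operatorname{Lip}(f)$.*

*Proof.* Let $\mathcal A$ be the generator of (1.1), and put $\mathcal V=\frac12\sqrt\varepsilon\,\lambda\,A_1(x):\nabla^2f(y)$. The coefficients are smooth with bounded derivatives, and the diffusion matrix and $\mathcal V$ are bounded. The semigroups of $\mathcal A^*$ and $\mathcal A+\mathcal V$ therefore preserve the Schwartz class, which justifies the integrations by parts below.

The divergence of the drift is $-m\lambda-\operatorname{div}_x(J\nabla f)$, and its second term involves only first derivatives of $f$. Since $A_1$ does not depend on $y$ and $A_2$ has bounded $x$-derivatives, the $L^2$ inner product satisfies

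$$(\varphi,\mathcal A\varphi)\le C\lambda\|\varphi\|_2^2-c\,\varepsilon\lambda\|\nabla_y\varphi\|_2^2-c\,\eta\|\nabla_x\varphi\|_2^2 .\tag{A.1}$$

Also,

$$\int\mathcal V\varphi^2=-\sqrt\varepsilon\,\lambda\int\varphi\,\nabla f\cdot A_1\nabla_y\varphi\le c\,\varepsilon\lambda\|\nabla_y\varphi\|_2^2+C\lambda\|\varphi\|_2^2 .$$

Hence $e^{t(\mathcal A+\mathcal V)}$ has norm at most $e^{C\lambda t}$ on $L^2$.

Now start from a Schwartz probability density, and put $e(t)=\|p_t\|_2^2$. We have $\varepsilon\lambda\ge\eta$. Combining (A.1) with Nash's inequality $\|p\|_2^{2+4/d}\le C\|\nabla p\|_2^2\|p\|_1^{4/d}$ gives

$$e'\le C\lambda e-c\,\eta\,e^{1+2/d}.$$

This is a linear differential inequality for $e^{-2/d}$. It yields the density bound, independently of the initial density. Approximation and weak compactness in $L^2$ extend the bound to a point mass.

Finally, by the Feynman–Kac formula, the expectation in the lemma equals $(p_s,e^{(t-s)(\mathcal A+\mathcal V)}\mathbf 1_{\mathcal K})$. The Cauchy–Schwarz inequality gives the result. ∎

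## References

[1] J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* **188** (2021), 19–51.

[2] M. Büttiker, Transport as a consequence of state-dependent diffusion, *Z. Phys. B* **68** (1987), 161–167.

[3] A. Daniilidis and D. Drusvyatskiy, Pathological subgradient dynamics, *SIAM J. Optim.* **30** (2020), 1327–1338.

[4] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* **20** (2020), 119–154.

[5] W. Hu and C. J. Li, A convergence analysis of the perturbed compositional gradient flow: Averaging principle and normal deviations, *Discrete Contin. Dyn. Syst.* **38** (2018); arXiv:1709.00515.

[6] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*, Springer, 1999.

[7] R. Landauer, Motion out of noisy states, *J. Stat. Phys.* **53** (1988), 233–248.

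[8] J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[10] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* **80** (1958), 931–954.

[11] G. Papanicolaou, D. Stroock and S. R. S. Varadhan, Martingale approach to some limit theorems, in *Papers from the Duke Turbulence Conference*, Duke University, 1977.

[12] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.

[13] R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, arXiv:2007.11699.

[14] M. Röckner and L. Xie, Averaging principle and normal deviations for multiscale stochastic systems, *Comm. Math. Phys.* **383** (2021), 1889–1937.

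[15] A. Ruszczyński, A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization, *SIAM J. Control Optim.* **59** (2021), 2301–2320.

[16] M. Wang, E. X. Fang and H. Liu, Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions, *Math. Program.* **161** (2017), 419–449.
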